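\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{\bf Exact Zeros and an Oracle Property for the Bayesian Lasso via the Fisher Divergence when $P\gg N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior of the Bayesian Lasso gives no mass to zero, and its mode is biased. Wycoff et al.\ (2022) obtained sparse variational means by modifying the Kullback--Leibler cost, and asked whether another divergence could induce sparsity by itself. We show that the Fisher divergence does, with an ordinary Laplace prior and a Laplace variational family, and that in wide designs it also removes most of the bias. Consider Gaussian linear regression with known noise level, $P$ predictors, $s$ nonzero coefficients and $N\gtrsim s\log P$ observations. Suppose that $X$ obeys two-sided restricted eigenvalue bounds and that $XX^\top$ is well conditioned with smallest eigenvalue $\gtrsim s+\log^2P$. Gaussian designs with bounded covariance spectrum qualify when $P\gtrsim N(s+\log^2P)$. For a suitable prior rate, with high probability, every global minimizer of the divergence has $O(s)$ nonzero means and minimax-order error. Under a minimum-signal condition of optimal order, it has the true support and is close to an unbiased oracle estimator. A preconditioned Fisher divergence does the same, for slightly stronger signals, at the usual Lasso level of regularization. In still wider designs its intervals have asymptotically nominal coverage when the active predictors are nearly orthogonal. Coordinate descent reaches a fit with the same guarantees in at most $N^2$ two-variable minimizations. In contrast, with one predictor no strictly convex $f$-divergence produces a zero.
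\end{abstract}

\section{Introduction}

\textbf{The Inferential Problem:}
We observe $y=X\beta^*+\eps$ with $\eps\sim\mathrm N(0,I_N)$. The design $X\in\mathbb R^{N\times P}$ is fixed and has columns $x_j$ of unit Euclidean norm. The vector $\beta^*$ has support $S$, with $|S|\le s$ for some $s\ge1$. Any known noise level reduces to this case by rescaling. Independent Laplace priors of rate $\lambda$ give the Bayesian Lasso posterior (Park and Casella, 2008),
\begin{equation}\label{eq:post}
\pi(\beta)\propto\exp\big\{-\tfrac12\|y-X\beta\|^2-\lambda\|\beta\|_1\big\}.
\end{equation}
An analyst would like three things from it: exact zeros for irrelevant predictors, little shrinkage of relevant ones, and error bars. Its mode, the Lasso (Tibshirani, 1996), gives zeros, but its prediction error is at least of order $\lambda\sqrt{s}$ for strong signals (Bellec, 2018). The full posterior gives error bars and no zeros. At the Lasso's usual $\lambda$ it also contracts too slowly, even in the normal means model (Castillo et al., 2015).

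\medskip\noindent\textbf{Existing Approaches and Their Limits:}
The established remedy is to give up the Laplace prior. Folded concave penalties attain the oracle property (Fan and Li, 2001; Zhang, 2010; Zhang and Zhang, 2012; Fan et al., 2014), but they produce point estimates. Variational Bayes with spike-and-slab priors has optimal contraction rates (Ray and Szab\'o, 2022) and selects consistently after inclusion probabilities are thresholded (Li et al., 2026). There, sparsity is supplied by point masses in the prior and in the variational family.

The closest work is the Sparse Bayesian Lasso of Wycoff et al.\ (2022). They approximate the posterior by a product of Laplace distributions and observe that the resulting Kullback--Leibler (KL) penalty is smooth, so that it cannot threshold. They make two repairs. To obtain zeros they replace the KL penalty with a nonsmooth surrogate. To reduce bias they learn one penalty weight per coefficient under a hyperprior. Their oracle theorem concerns a local optimum of the related penalized likelihood in fixed dimension, and Wycoff et al.\ (2024) continue that line. The 2022 article ends by asking whether a different divergence could be the source of the nonsmoothness. The related question of which penalties arise from a prior under KL is studied by Wolinski et al.\ (2020).

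We use the Fisher divergence, which underlies score matching (Hyv\"arinen, 2005). It and its weighted versions have been used for variational inference with smooth families (Yang et al., 2019; Cai et al., 2024; Chen et al., 2025). To our knowledge, it has not been shown to select variables.

\medskip\noindent\textbf{Outline of Contributions:}
We answer the question of Wycoff et al.\ (2022), and show that in wide designs a change of divergence replaces both of their repairs. We keep the posterior \eqref{eq:post}, with a single $\lambda$ and no hyperprior, and we keep their variational family.

Section 2 shows that with one predictor no strictly convex $f$-divergence thresholds. It then computes the Fisher divergence in closed form for any design. The result is a smooth function plus an $\ell_1$ penalty whose weights are set by the variational scales.

Section 3 contains the main results. They assume restricted eigenvalue bounds, $N\gtrsim s\log P$, and a design wide enough that the smallest eigenvalue of $XX^\top$ is $\gtrsim s+\log^2P$. The unweighted divergence also needs $XX^\top$ to be well conditioned. The variational mean then has $O(s)$ nonzero entries and squared error $O(s\log P)$ (Theorem~\ref{thm:rate}). For strong enough signals it recovers the support and tracks an oracle least squares estimator, with no irrepresentable condition (Theorem~\ref{thm:oracle}). Corollary~\ref{cor:cover} gives the limiting coverage of the variational intervals. Guarantees of this order are known for concave penalties. The new finding is that they come from approximating the log-concave posterior \eqref{eq:post}, whose own mode lacks the oracle property.

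The main text outlines each proof, and the Supplementary Material gives them in full.

\section{Exact Zeros from a Change of Divergence}

\subsection{Background: the Laplace Variational Family}

The variational densities are
\[
q_{\eta,a}(\beta)=\prod_{j=1}^P\frac{a_j}{2}e^{-a_j|\beta_j-\eta_j|},\qquad \eta\in\mathbb R^P,\ a\in(0,\infty)^P .
\]
Coordinate $j$ has mean and mode $\eta_j$ and variance $2/a_j^2$. Throughout we write
\[
r=y-X\eta,\qquad t_j=a_j|\eta_j|,\qquad u_j=1-e^{-t_j},\qquad m_j=u_j\sgn(\eta_j).
\]
Here $m_j$ is the variational expectation of $\sgn(\beta_j)$. The KL optimum satisfies
\begin{equation}\label{eq:kl}
X^\top r=\lambda m .
\end{equation}
This is a smoothed form of the Lasso's optimality condition. It permits $\eta_j=0$ only if $x_j^\top r$ vanishes exactly. It also forces $|x_j^\top r|\approx\lambda$ when $t_j$ is large, which is the Lasso's shrinkage.

\subsection{Divergences That Compare Densities Do Not Threshold}

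Let $D_f(q\|\pi)=\int\pi f(q/\pi)$, where $f$ is strictly convex on $(0,\infty)$ and $f(1)=0$. This covers both directions of KL and the Hellinger divergence. Up to increasing transformations it also covers the R\'enyi divergences of finite positive order.

\begin{theorem}\label{thm:f}
Let $P=1$ and $x_1^\top y\ne0$. For every such $f$ and every $a$ with $D_f(q_{0,a}\|\pi)<\infty$, the point $\eta=0$ is not a local minimizer of $\eta\mapsto D_f(q_{\eta,a}\|\pi)$.
\end{theorem}
\begin{proof}[Outline]
Reflect about $\eta/2$. The tilt of the likelihood yields a gain of order $\eta$, while the cusp of the prior costs $O(\eta^2)$.
\end{proof}

\subsection{The Fisher Cost Is a Variable-Coefficient $\ell_1$ Problem}

The Fisher divergence compares scores. For $\theta\in[0,1/2]$, define
\begin{equation}\label{eq:F}
F(\eta,a)=\E_{q_{\eta,a}}\big\|\nabla\log q_{\eta,a}(\beta)-\nabla\log\pi(\beta)\big\|_M^2,\qquad M=(I_P+\theta X^\top X)^{-1},
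\end{equation}
where $\|h\|_M^2=h^\top Mh$. The choice $\theta=0$ is the ordinary Fisher divergence. We call $\theta=1/2$ the \emph{preconditioned} divergence. Put
\[
R=(I_N+\theta XX^\top)^{-1},\qquad k_j=x_j^\top Rx_j,\qquad d_j=M_{jj}=1-\theta k_j,\qquad v_j=x_j^\top RXX^\top x_j .
\]

\begin{lemma}\label{lem:formula}
For every design and response,
\begin{align*}
F=\|X^\top r-\lambda m\|_M^2+\sum_{j=1}^P\Big\{&d_j\big[(\lambda-a_j)^2+2\lambda a_ju_j-\lambda^2u_j^2\big]\\
&+\frac{2v_j}{a_j^2}+2k_j\Big[\frac{\lambda(1+t_j)e^{-t_j}}{a_j}-1\Big]\Big\}.
\end{align*}
In particular, $F(\eta,a)-\sum_j2\lambda d_ja_j^2|\eta_j|$ is continuously differentiable.
\end{lemma}
\begin{proof}[Outline]
Split the difference of scores into its mean and $P$ independent centered terms.
\end{proof}

\begin{remark}
The kink arises because the variational score jumps at $\eta_j$ and the prior score jumps at $0$. The two jumps fail to cancel on an interval of length $|\eta_j|$. The resulting weights $2\lambda d_ja_j^2$ are optimized together with $\eta$, which is the structure that Wycoff et al.\ (2022) introduce through a hyperprior.
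\end{remark}

\begin{remark}
The formula also suggests why bias should disappear. The first term asks for \eqref{eq:kl}, but $X^\top r$ lies in the $N$-dimensional row space of $X$. When $P\gg N$, a sparse $m$ is nearly orthogonal to that space. Shrinking the coefficients then does little to cancel $\lambda m$. Each active coordinate pays about $\lambda^2$ whatever its size, as under an $\ell_0$ penalty.
\end{remark}

\subsection{Fitting by Coordinate Descent}\label{sec:alg}

Let $\rho>0$ be the smallest eigenvalue of $XX^\top$. We parameterize the prior by a threshold level $T$:
\begin{equation}\label{eq:tune}
\Lambda=\frac{\rho}{1+\theta\rho},\qquad \lambda=\sqrt{\Lambda T}.
\end{equation}
Thus $\lambda=\sqrt{\rho T}$ for the ordinary divergence, and $\lambda\approx\sqrt{2T}$ for the preconditioned one when $\rho$ is large.

If $\eta_j=0$, the best $a_j$ does not depend on the other coordinates; call it $a_j^0$. Let $a_j^\infty=(2v_j/d_j)^{1/4}$. The algorithm has two steps.
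\begin{enumerate}
\item Minimize $\frac12\|y-X\beta\|^2+\sqrt T\|\beta\|_1$, and obtain $\eta$ by zeroing the entries of magnitude below $\sqrt T$. Set $a_j=a_j^0$ where $\eta_j=0$, and $a_j=a_j^\infty$ elsewhere.
\item While exact minimization over some pair $(\eta_j,a_j)$ lowers $F$ by more than $\Lambda/N$, carry out such a minimization.
\end{enumerate}
A \emph{Fisher fit} $(\hat\eta,\hat a)$ is any global minimizer of $F$ or any output of this algorithm. The results below cover both.

\section{Theoretical Properties in Wide Designs}

\subsection{Conditions on the Design}

\begin{assumption}\label{as:design}
For some $K\ge1$ and all $h\in\mathbb R^P$,
\begin{equation}\label{eq:RE}
\frac{\|h\|^2}{K}-K\frac{\log P}{N}\|h\|_1^2\ \le\ \|Xh\|^2\ \le\ K\|h\|^2+K\frac{\log P}{N}\|h\|_1^2 .
\end{equation}
In addition, the largest eigenvalue of $RXX^\top$ is at most $2\Lambda$.
\end{assumption}

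The second requirement is automatic when $\theta\rho\ge1$. For $\theta=0$ it says that $XX^\top$ has condition number at most $2$. With a constant $C_0$ depending only on $K$, we also require
\begin{equation}\label{eq:size}
T\ge C_0\log P,\qquad N\ge C_0sT,\qquad \rho\ge C_0T^2 .
\end{equation}
The choice $T=C_0\log P$ uses no knowledge of $s$.

\begin{remark}
Draw the rows independently from $\mathrm N(0,\Sigma)$, where $\Sigma$ has unit diagonal and spectrum bounded away from $0$ and $\infty$, and normalize the columns. With high probability, \eqref{eq:RE} holds once $N\gtrsim\log P$; these are the restricted eigenvalue bounds of Loh and Wainwright (2012). Standard concentration also places the spectrum of $XX^\top$ in $(P/N)\{1\pm O(\sqrt{N/P}+\sqrt{\log P/N})\}$. So $\rho$ may be read as $P/N$. The matrix $\Sigma$ need not satisfy an irrepresentable condition.
\end{remark}

\subsection{Sparsity and Estimation Error}

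\begin{theorem}\label{thm:rate}
There are constants $C_0$ and $C$, depending only on $K$, for which the following holds. Suppose Assumption~\ref{as:design}, \eqref{eq:tune} and \eqref{eq:size} hold. With probability at least $1-1/P$, a global minimizer of $F$ exists, the algorithm stops within $N^2$ updates, and every Fisher fit satisfies:
\begin{enumerate}
\item $\|\hat\eta-\beta^*\|^2+\|X(\hat\eta-\beta^*)\|^2\le CsT$.
\item If also $\rho\ge C_0s$, then at most $Cs$ entries of $\hat\eta$ are nonzero, and each of them exceeds $\sqrt T/2$ in magnitude. Every zero entry has $\lambda\le\hat a_j\le\lambda+2/\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}[Outline]
A variance term excludes dense $m$. On the relevant sublevel set, $F/\Lambda$ then behaves like a residual sum of squares plus about $T$ per active coordinate. Moving one coordinate at a time shows that small entries are exactly zero.
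\end{proof}

When $\rho\ge C_0s$ we have $P\ge N\rho\ge s^2$. With $T=C_0\log P$, the bound in part 1 therefore has the minimax order $s\log(P/s)$ (Raskutti et al., 2011). No lower bound on the signals is involved. Coefficients estimated as zero keep a variance of about $2/\lambda^2$.

\subsection{The Oracle Property and Interval Coverage}

Let $B=RXX^\top/\Lambda$, so that $I\preceq B\preceq2I$. Among vectors supported on $S$, let $\beta^\circ$ minimize $\|y-X\beta\|_B^2$ and let $\beta^{\rm ls}$ minimize $\|y-X\beta\|^2$. Both oracle estimators are exactly unbiased and have mean squared error $O(s)$.

\begin{theorem}\label{thm:oracle}
In the setting of Theorem~\ref{thm:rate}, suppose that $\rho\ge C_0s$ and
\begin{equation}\label{eq:bmin}
\min_{j\in S}|\beta_j^*|\ge C_0\big\{\sqrt T+\Lambda^{-1/4}\log(sT)\big\}.
\end{equation}
With probability at least $1-1/P$, every Fisher fit satisfies:
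\begin{enumerate}
\item $\sgn(\hat\eta)=\sgn(\beta^*)$.
\item $\|\hat\eta-\beta^\circ\|^2\le C\,(sT/\rho+1/T)$.
\item If $\theta=1/2$, part 2 also holds with $\beta^{\rm ls}$ in place of $\beta^\circ$, and $|2/\hat a_j^2-1|\le C/\sqrt T$ for all $j\in S$.
\end{enumerate}
\end{theorem}
\begin{proof}[Outline]
Coordinatewise optimality nearly gives the normal equations on the active set. A false positive or a missed signal would then contradict \eqref{eq:RE}.
\end{proof}

For $\theta=0$ we have $\Lambda^{-1/4}\log(sT)\le\sqrt T$. With $T=C_0\log P$, condition \eqref{eq:bmin} then asks for signals of order $\sqrt{\log P}$, which any method needs for support recovery (Wainwright, 2009). For $\theta=1/2$ it asks for order $\sqrt{\log P}+\log s$. The term $sT/\rho$ is smaller than the Lasso's squared bias $sT$ by the factor $\rho\approx P/N$.

\begin{corollary}\label{cor:cover}
Let $\theta=1/2$. Consider a sequence of problems satisfying the conditions of Theorem~\ref{thm:oracle}, with $K$ fixed, $P\to\infty$ and $sT/\rho\to0$. Then $\|\hat\eta-\beta^{\rm ls}\|\to0$ in probability. Fix $z>0$, and let $I_j$ be the variational mean plus or minus $z$ variational standard deviations. With probability tending to one, $I_j$ is centered at $\beta_j^*=0$ for all $j\notin S$. Uniformly over $j\in S$,
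\[
\Pr(\beta_j^*\in I_j)=2\Phi(z/\varsigma_j)-1+o(1),\qquad \varsigma_j^2=[(X_S^\top X_S)^{-1}]_{jj},
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:oracle} with $\beta^{\rm ls}_j\sim\mathrm N(\beta_j^*,\varsigma_j^2)$ and $\varsigma_j\ge1$.
\end{proof}

Coverage is therefore nominal when $\varsigma_j\to1$, as it is for independent Gaussian predictors. Correlated active predictors give the undercoverage familiar from mean-field methods.

\begin{remark}
The fit can succeed where the mode of its target fails completely. Take $\theta=0$ and $\|X\beta^*\|\le\sqrt{\rho T}/2$, which is compatible with \eqref{eq:bmin} when $\rho/s$ is large. With high probability $\|X^\top y\|_\infty\le\lambda$, so the posterior mode is the zero vector. The Fisher fit to the same posterior recovers every signal.
\end{remark}

\section{Discussion and Future Work}

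Under the conditions of Section 3, sparsity and low bias can both come from the divergence, with a plain Laplace prior. The same fit also supplies error bars, which are calibrated under the further conditions of Corollary~\ref{cor:cover}.

The scope of the results should be kept in mind. They do not say that the fit is close to the posterior, and the last remark shows that it can differ sharply from the mode. They concern variational means and marginal intervals. The total variational variance is about $2P/\lambda^2$, so we claim no joint contraction rate. Coverage is proved only under \eqref{eq:bmin}, and short intervals around a sparse estimator cannot cover uniformly (P\"otscher, 2009). The algorithm shares the guarantees of a global minimizer but need not find one, and we count each two-variable minimization as one exact step.

We have not treated non-Gaussian likelihoods or an unknown noise level. We also do not know whether the condition $\rho\gtrsim s$ can be dropped from the selection results.

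\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Extended Proofs for Section 2}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
By symmetry, let $z=x_1^\top y>0$, so that $\pi(x)\propto\exp(zx-x^2/2-\lambda|x|)$. Subtracting a supporting line at $1$, we may assume $f\ge0$. Let $f'$ be its right derivative.

Fix a small $\eta>0$ and pair each $x>\eta/2$ with $x'=\eta-x$. Then
\[
q_-:=q_{0,a}(x)=q_{\eta,a}(x')\ <\ q_{0,a}(x')=q_{\eta,a}(x)=:q_+ .
\]
The pair's contribution to $D_f(q_{0,a}\|\pi)$, minus its contribution to $D_f(q_{\eta,a}\|\pi)$, equals
\[
J(x)=\int_{q_-}^{q_+}\big\{f'(v/\pi(x'))-f'(v/\pi(x))\big\}\,dv .
\]
For $x\ge\eta$ we have $\log\{\pi(x)/\pi(x')\}=(2x-\eta)(z-\eta/2)-\lambda\eta$. Hence $J(x)\ge0$ for $x\ge L\eta$, with $L$ independent of small $\eta$.

On $[1,2]$, the ratio $\pi(x)/\pi(x')$ is bounded away from $1$, and $q_+-q_-$ is of exact order $\eta$. Since $f'$ is strictly increasing, $J\ge c\eta$ there for some $c>0$. On $(\eta/2,L\eta)$ the integrand is bounded and $q_+-q_-=O(\eta)$. Thus $\int J\ge c\eta-O(\eta^2)>0$ for all small $\eta$.
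\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Let $\xi=\beta-\eta$ and $W_j=\lambda\sgn(\beta_j)-a_j\sgn(\xi_j)$. The difference of scores is $-X^\top r+X^\top X\xi+W$. The pairs $(\xi_j,W_j)$ are independent, and $\E\xi_j=0$ and $\E\xi_j^2=2/a_j^2$.

The signs of $\beta_j$ and $\xi_j$ differ with probability $u_j/2$. By symmetry,
\[
\E[\xi_j\sgn(\beta_j)]=\E\big[|\xi_j|\,\mathbf 1\{|\xi_j|>|\eta_j|\}\big]=(1+t_j)e^{-t_j}/a_j .
\]
It follows that
\[
\E W_j=\lambda m_j,\qquad \E W_j^2=(\lambda-a_j)^2+2\lambda a_ju_j,\qquad \E[\xi_jW_j]=\frac{\lambda(1+t_j)e^{-t_j}}{a_j}-1 .
\]
Since $XM=RX$, the $j$th diagonal entries of $X^\top XMX^\top X$, $X^\top XM$ and $M$ are $v_j$, $k_j$ and $d_j$. Therefore
\[
F=\|X^\top r-\lambda m\|_M^2+\sum_j\big\{v_j\E\xi_j^2+2k_j\E[\xi_jW_j]+d_j\operatorname{Var}W_j\big\},
\]
which is the stated formula. Finally, $m_j$, $u_j^2=m_j^2$, $(1+t_j)e^{-t_j}$ and $u_j-t_j$ are continuously differentiable in $(\eta_j,a_j)$.
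\end{proof}

\section{Extended Proofs for Section 3}

The argument follows the pattern of restricted eigenvalue analyses of concave penalties (Zhang and Zhang, 2012). It also borrows the idea of coordinatewise minima from $\ell_0$ problems (Beck and Eldar, 2013; Hazimeh and Mazumder, 2020).

\subsection{Conventions and the Normalized Cost}

Constants $C$ depend only on $K$. In this section, $o(1)$ denotes a quantity that can be made as small as we wish by enlarging $C_0$, uniformly in everything but $K$. Set
\[
\delta=(48K)^{-2},\quad \zeta=\sqrt{T/\rho},\quad Z=(\lambda/\Lambda)R,\quad \omega=\frac1{sT},\quad H=6\{\sqrt T+\Lambda^{-1/4}\log(sT)\}.
\]
We have $1\le\Lambda\le\rho$, $\|R\|=\Lambda/\rho$, $\theta\|R\|\le1/\rho$ and $\|Z\|=\lambda/\rho\le\zeta=o(1)$. Hence $1-1/\rho\le d_j\le1$, and
\[
w_j:=\frac{v_j}{\Lambda}=x_j^\top Bx_j\in[1,2],\qquad b_j:=\frac{2v_j}{d_j}\in[2\Lambda,5\Lambda],\qquad \kappa_j:=\frac{k_j}{d_j}\le\frac{5\Lambda}{4\rho}.
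\]
By \eqref{eq:RE} and \eqref{eq:size}, every $h$ with at most $Cs$ nonzero entries satisfies
\begin{equation}\label{eq:sparse}
\|h\|^2/(2K)\le\|Xh\|^2\le2K\|h\|^2 .
\end{equation}

With $t=a|\eta|$ and $u=1-e^{-t}$, define the scalar functions
\[
\psi_j(\eta,a)=(\lambda-a)^2+2\lambda au+\frac{b_j}{a^2}+\frac{2\kappa_j\lambda(1+t)e^{-t}}{a},\qquad g_j=\frac{d_j}{\Lambda}(\psi_j-\psi_j^0),
\]
where $\psi_j^0=\min_a\psi_j(0,a)=\psi_j(0,a_j^0)$. Let $\Gamma=\sum_jg_j(\eta_j,a_j)$. By Lemma~\ref{lem:formula}, $F/\Lambda$ differs by a constant from
\begin{align}
\cF&=\Lambda^{-1}\|X^\top r-\lambda m\|_M^2+\sum_j(g_j-Td_ju_j^2)\label{eq:form1}\\
&=\|r\|_B^2-2\langle ZXm,r\rangle+Q(m)+\Gamma,\label{eq:form2}
\end{align}
where $Q(m)=-T\theta\sum_{i\ne l}m_im_l\,x_i^\top Rx_l$. The second form uses $M=I-\theta X^\top RX$. Since $\theta\|R\|\le1/\rho$,
\begin{equation}\label{eq:Q}
|Q(m)|\le\zeta^2\big(\|Xm\|^2+\|m\|^2\big).
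\end{equation}

\subsection{The Penalty on One Coordinate}

Call coordinate $j$ \emph{light} if $g_j\le(1-\delta)T$, and \emph{heavy} otherwise. This status depends only on $(\eta_j,a_j)$. We drop the index $j$ in the next lemma, where $a^\infty=b^{1/4}$ and $g^\infty=d(\lambda^2+2\sqrt b-\psi^0)/\Lambda$.

\begin{lemma}\label{lem:scalar}
For all $\eta\in\mathbb R$ and $a>0$:
\begin{enumerate}
\item[(a)] $\lambda\le a^0\le\lambda+2/\lambda$ and $g\ge Tu/2$. Also $g=0$ only at $(0,a^0)$.
\item[(b)] A light coordinate has $|\eta|\le Cu/\sqrt T$.
\item[(c)] $g-Tdu^2\ge u/(5\sqrt\Lambda)$.
\item[(d)] $g(\eta,a^\infty)\le T+6$.
\item[(e)] If $|\eta|\ge H$, then
\begin{align*}
g(\eta,a)-Te^{-a|\eta|}&\ge g^\infty+\frac{d}{2\Lambda}\Big(a-\frac{\sqrt b}{a}\Big)^2-\omega,\\
g(\eta,a^\infty)+Te^{-a^\infty|\eta|}&\le g^\infty+\omega .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi(0,\cdot)$ has second derivative at least $2$. Its minimizer solves $a^0-\lambda=b/(a^0)^3+\kappa\lambda/(a^0)^2$, which gives the bounds on $a^0$. Moreover
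\[
0\le\psi^0\le\psi(0,\lambda)\le\frac5T+\frac{5\Lambda}{2\rho},
\]
so $\psi^0\le3$ and $\psi^0=o(1)\sqrt\Lambda$. Let $G=(\lambda-a)_+^2+2\lambda au$. We claim that
\begin{equation}\label{eq:G}
\psi-\psi^0\ge(1-12/\lambda^2)\,G,\qquad G\ge\lambda^2u(2-u).
\end{equation}
If $a<\lambda/2$, then $\psi-\psi^0\ge G-3$ and $G\ge\lambda^2/4$. If $a\ge\lambda/2$, use $1-(1+t)e^{-t}\le u$ to get
\[
\psi(\eta,a)-\psi(0,a)\ge2\lambda au(1-\kappa/a^2)\ge2\lambda au(1-5/\lambda^2),
\]
and add $\psi(0,a)-\psi^0\ge(a-a^0)^2\ge(\lambda-a)_+^2$. This proves the first inequality in \eqref{eq:G}. The second is clear for $a\ge\lambda$, and for $a<\lambda$ it follows from
\begin{equation}\label{eq:square}
(\lambda-a)^2+2\lambda au=\{a-\lambda(1-u)\}^2+\lambda^2u(2-u).
\end{equation}
Now \eqref{eq:G} gives $g\ge(1-o(1))TG/\lambda^2\ge Tu/2$. If $g=0$, then $\eta=0$, and $a=a^0$ by strict convexity.

(b) A light coordinate has $G\le(1-\delta/2)\lambda^2$. Hence $a\ge\delta\lambda/4$, and $e^{-2t}=1-u(2-u)\ge\delta/2$. Since $t\le ue^t$, we get $|\eta|=t/a\le Cu/\lambda\le Cu/\sqrt T$.

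(c) It suffices to show that $V=\psi-\psi^0-\lambda^2u^2$ is at least $u\sqrt\Lambda/4$. If $\lambda(1-u)\ge\Lambda^{1/4}$, then \eqref{eq:G} gives
\[
V\ge2\lambda^2u(1-u)-24u\ge u(2\lambda\Lambda^{1/4}-24)\ge u\sqrt\Lambda .
\]
Otherwise \eqref{eq:square} gives $V\ge\{a-\lambda(1-u)\}^2+b/a^2-\psi^0$. The first term is at least $\sqrt\Lambda$ when $a\ge2\Lambda^{1/4}$, and the second is at least $\sqrt\Lambda/2$ when $a\le2\Lambda^{1/4}$. So $V\ge\sqrt\Lambda/4$.

(d) Rearranging the definition of $g$,
\begin{equation}\label{eq:ginf}
g=g^\infty+\frac d\Lambda\Big(a-\frac{\sqrt b}a\Big)^2-\frac{2d\lambda a}{\Lambda}e^{-t}+\frac{2k\lambda}{\Lambda a}(1+t)e^{-t}.
\end{equation}
Here $g^\infty\le T+2\sqrt5$, $k\lambda/\Lambda\le\zeta$, $(1+t)e^{-t}\le1$ and $a^\infty\ge1$. This gives (d).

(e) Write $a=\alpha a^\infty$ and $t_\infty=a^\infty|\eta|$, so that $t_\infty\ge6\log(sT)$. We have $2\lambda a/\Lambda\le3\sqrt T\alpha\le T\alpha$. By \eqref{eq:ginf}, the first claim follows from
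\[
T(1+\alpha)e^{-\alpha t_\infty}\le\frac d{2\Lambda}\Big(a-\frac{\sqrt b}a\Big)^2+\omega=\frac{w(1-\alpha^2)^2}{a^2}+\omega .
\]
For $\alpha\ge1/2$, the left side is at most $\frac32T(sT)^{-3}\le\omega$. For $\alpha<1/2$, use $e^{-t}\le t^{-2}$. The left side is then at most $\frac32T/(a^2\eta^2)\le1/(24a^2)$, while the right side is at least $9/(16a^2)$.

For the second claim, \eqref{eq:ginf} bounds the excess over $g^\infty$ by $(2+2t_\infty+T)e^{-t_\infty}\le2Te^{-t_\infty/2}\le\omega$.
\end{proof}

\subsection{The Sublevel Set}

Let $r^\circ=y-X\beta^\circ$. By \eqref{eq:sparse}, each of
\[
x_j^\top\eps,\qquad x_j^\top B\eps,\qquad \zeta^{-1}x_j^\top Z\eps,\qquad x_j^\top Br^\circ,\qquad \beta_j^\circ-\beta_j^*
\]
is centered Gaussian with variance at most $C$. When $\theta=1/2$, the same is true of $\rho(\beta_j^\circ-\beta_j^{\rm ls})$. Indeed, in that case $\|B-I\|\le2/\rho$, and on $S$,
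\[
\beta^\circ-\beta^{\rm ls}=(X_S^\top BX_S)^{-1}X_S^\top(B-I)(y-X\beta^{\rm ls}).
\]
With probability at least $1-1/P$, all these variables are at most $C\sqrt{\log P}$ in magnitude and $\|\eps\|^2\le4N$. We work on this event from now on, and write $\Delta=\eta-\beta^*$.

\begin{lemma}\label{lem:level}
For some $C_1$ depending only on $K$, the starting point of the algorithm lies in $\cK=\{\cF\le\|\eps\|_B^2+C_1sT\}$. Every point of $\cK$ satisfies
\[
\cF\ge\|\eps\|_B^2-sT,\qquad \|\Delta\|^2+\|X\Delta\|^2+\Gamma\le CsT,\qquad \|Xm\|^2\le Cs .
\]
\end{lemma}

\begin{proof}
Since $r=\eps-X\Delta$, formula \eqref{eq:form2} reads
\begin{equation}\label{eq:basic}
\cF-\|\eps\|_B^2=\|X\Delta\|_B^2+\Gamma-2\langle B\eps,X\Delta\rangle-2\langle m,X^\top Z\eps\rangle+2\langle ZXm,X\Delta\rangle+Q(m).
\end{equation}

\emph{The starting point.} As $\sqrt T\ge2\|X^\top\eps\|_\infty$, the usual basic inequality (Bickel et al., 2009) shows that the Lasso error $h$ obeys $\|h\|_1\le4\sqrt s\|h\|$ and $\|Xh\|^2\le3\sqrt{sT}\|h\|$. By \eqref{eq:RE}, $\|h\|^2\le CsT$ and $\|h\|_1\le Cs\sqrt T$.

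Thresholding does not increase the error outside $S$, and it adds at most $\sqrt T$ per coordinate on $S$. So the same two bounds hold for $\Delta$, and at most $Cs$ entries of $\eta$ are nonzero. Then \eqref{eq:sparse} gives $\|X\Delta\|^2\le CsT$ and $\|Xm\|^2\le Cs$, and Lemma~\ref{lem:scalar}(d) gives $\Gamma\le CsT$. Each term on the right of \eqref{eq:basic} is thus at most $CsT$, which defines $C_1$.

\emph{Excluding dense points.} Take any point of $\cK$. It has $\cF\le9N$. By \eqref{eq:form1} and Lemma~\ref{lem:scalar}(c), $\|m\|_1\le45N\sqrt\rho$. Since $\|m\|_\infty\le1$, the upper bound in \eqref{eq:RE} gives
\[
\|Xm\|^2\le K\|m\|_1(1+45\sqrt\rho\log P)=o(1)\rho\|m\|_1 .
\]
Lemma~\ref{lem:scalar}(a) gives $T\|m\|_1\le2\Gamma$. With \eqref{eq:Q}, we conclude that
\begin{equation}\label{eq:small}
\zeta^2\|Xm\|^2+|Q(m)|+|\langle m,X^\top Z\eps\rangle|=o(1)\Gamma .
\end{equation}
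Completing the square in \eqref{eq:form2} yields $\cF\ge\Gamma-\zeta^2\|Xm\|^2-|Q(m)|$. Hence $\Gamma\le10N$.

\emph{The error bound.} Let $J$ be the union of $S$ and the heavy coordinates. Then $|J|\le s+2\Gamma/T$, so $|J|\log P=o(1)N$. Summing Lemma~\ref{lem:scalar}(b) over the remaining coordinates gives
\[
\|\Delta\|_1\le\sqrt{|J|}\,\|\Delta\|+C\Gamma T^{-3/2}.
\]
Insert this in the lower bound of \eqref{eq:RE} and use $\Gamma\le10N$ to obtain
\begin{equation}\label{eq:Delta}
\|\Delta\|^2\le2K\|X\Delta\|^2+o(1)\Gamma .
\end{equation}
The noise term therefore satisfies
\[
|\langle B\eps,X\Delta\rangle|\le C\sqrt{\log P}\,\|\Delta\|_1=o(1)\big(\|\Delta\|^2+|J|T+\Gamma\big)=o(1)\big(\|X\Delta\|^2+\Gamma+sT\big).
\]
By \eqref{eq:small}, the last three terms of \eqref{eq:basic} are $o(1)(\|X\Delta\|^2+\Gamma)$. Thus
\[
\cF-\|\eps\|_B^2\ge\tfrac12\big(\|X\Delta\|^2+\Gamma\big)-sT .
\]
With \eqref{eq:Delta}, this proves the first two claims. Finally $\|m\|_1\le2\Gamma/T\le Cs$, and \eqref{eq:RE} gives $\|Xm\|^2\le Cs$.
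\end{proof}

\subsection{Moving One Coordinate}

At a given point, define
\[
\phi_j=x_j^\top(Br-ZXm),\qquad c_j=x_j^\top Zr+T\theta\sum_{i\ne j}m_i\,x_j^\top Rx_i,\qquad z_j=x_j^\top Zx_j\in[0,\zeta].
\]
Suppose that $(\eta_j,a_j)$ is changed so that $\eta_j$ increases by $h$, $m_j$ increases by $\mu$, and $g_j$ becomes $\tilde g_j$. By \eqref{eq:form2}, the change in $\cF$ is exactly
\begin{equation}\label{eq:move}
w_jh^2-2h\phi_j-2c_j\mu+2z_jh\mu+\tilde g_j-g_j .
\end{equation}
Here $|\mu|\le2$, and $\tilde g_j\to\infty$ uniformly in $h$ as the new $a_j$ tends to $0$ or $\infty$. So each coordinate minimization has a solution.

\begin{lemma}\label{lem:move}
Assume $\rho\ge C_0s$. Consider a point of $\cK$ and an index $j$ such that no change of $(\eta_j,a_j)$ lowers $\cF$ by more than $\iota$, where $0\le\iota\le1/N$. Then:
\begin{enumerate}
\item[(a)] $|\phi_j|\le3\sqrt T$.
\item[(b)] If $j$ is heavy, then $|\phi_j|\le3\sqrt{\delta T}$ and $|\eta_j|>\sqrt T/2$.
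\item[(c)] If $j$ is light and $\iota=0$, then $(\eta_j,a_j)=(0,a_j^0)$.
\item[(d)] If $|\eta_j|\ge2H$, then $\dfrac{\phi_j^2}{2}+\dfrac{d_j}{2\Lambda}\Big(a_j-\dfrac{\sqrt{b_j}}{a_j}\Big)^2\le3\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:level},
\[
|c_j|\le C\zeta\sqrt{\log P}+\zeta\|X\Delta\|+\zeta^2(\|Xm\|+1)\le CT\sqrt{s/\rho}=o(1)T .
\]
We drop the index $j$ and test two moves.

\emph{First move:} take $h=\phi/w$ and set the scale parameter to $a^\infty$. By \eqref{eq:move} and Lemma~\ref{lem:scalar}(d),
\[
-\iota\le-\phi^2/w+4|c|+4\zeta|\phi|/w+T+6-g .
\]
Using $4\zeta|\phi|\le\phi^2/2+8\zeta^2$ and $w\le2$, we get $\phi^2\le4(T-g)+o(1)T$. This proves (a) and the first part of (b).

\emph{Second move:} go to $(0,a^0)$. The change in $\cF$ is
\[
w\eta^2+2\eta\phi+2cm+2z\eta m-g .
\]
For a heavy coordinate with $|\eta|\le\sqrt T/2$, this is at most $\{\frac12+3\sqrt\delta-(1-\delta)+o(1)\}T<-\iota$. That is impossible, so (b) holds.

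For a light coordinate, Lemma~\ref{lem:scalar}(b) and part (a) bound the first four terms by $o(1)Tu$, which is $o(1)g$. The change is then at most $-g/2$. If $\iota=0$, this forces $g=0$, and (c) follows from Lemma~\ref{lem:scalar}(a).

For (d), use the first move again. Since $|h|\le3\sqrt T\le H$, the new mean $\tilde\eta$ has the sign of $\eta$ and $|\tilde\eta|\ge H$. Hence $|\mu|\le e^{-a|\eta|}+e^{-a^\infty|\tilde\eta|}$. Also $|-2c\mu+2zh\mu|\le T|\mu|$. By \eqref{eq:move} and Lemma~\ref{lem:scalar}(e),
\[
-\iota\le-\frac{\phi^2}{w}+\big(\tilde g+Te^{-a^\infty|\tilde\eta|}\big)-\big(g-Te^{-a|\eta|}\big)\le-\frac{\phi^2}{2}-\frac d{2\Lambda}\Big(a-\frac{\sqrt b}a\Big)^2+2\omega .
\]
Since $\iota\le1/N\le\omega$, part (d) follows.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:level}, $\cK$ is nonempty, and $\eta$ and $\Gamma$ are bounded on it. Since $\psi_j\ge(\lambda-a_j)^2+b_j/a_j^2$, each $a_j$ stays in a compact subset of $(0,\infty)$. Thus $\cK$ is compact, and a global minimizer exists and lies in $\cK$.

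The algorithm starts in $\cK$, and each update lowers $\cF$ by more than $1/N$. It therefore stays in $\cK$ and stops within $(C_1+1)sTN\le N^2$ updates. Part 1 now follows from Lemma~\ref{lem:level}.

Assume $\rho\ge C_0s$. We claim that in every Fisher fit, each light coordinate equals $(0,a_j^0)$. For a global minimizer, this is Lemma~\ref{lem:move}(c). For the algorithm, it holds at the start, because an entry of magnitude at least $\sqrt T$ is heavy by Lemma~\ref{lem:scalar}(b). Each update preserves it, because the updated coordinate satisfies Lemma~\ref{lem:move} with $\iota=0$ and the others do not change.

Every Fisher fit satisfies Lemma~\ref{lem:move} for all $j$ with $\iota=1/N$. So its nonzero means are exactly its heavy coordinates, and they exceed $\sqrt T/2$ in magnitude. There are at most $2\Gamma/T\le Cs$ of them. Lemma~\ref{lem:scalar}(a) gives the bounds on the remaining $\hat a_j$.
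\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $D=\hat\eta-\beta^\circ$. It has at most $Cs$ nonzero entries, so \eqref{eq:sparse} applies to it. Since $XD=r^\circ-r$ and $X^\top Br=\phi+X^\top ZXm$,
\begin{equation}\label{eq:normal}
\|XD\|_B^2=\sum_jD_j\big(x_j^\top Br^\circ-\phi_j\big)-\langle XD,ZXm\rangle .
\end{equation}
The normal equations give $x_j^\top Br^\circ=0$ for $j\in S$. We split the sum into three groups.

\emph{False positives: $j\notin S$ and $\hat\eta_j\ne0$.} Lemma~\ref{lem:move}(b) gives $|D_j|>\sqrt T/2$. The summand is at most
\[
\big(C\sqrt{\log P}+3\sqrt{\delta T}\big)|D_j|\le\big(6\sqrt\delta+o(1)\big)D_j^2 .
\]

\emph{Missed signals: $j\in S$ and $|\hat\eta_j|<2H$.} By \eqref{eq:bmin}, $|\beta_j^\circ|\ge C_0H/6-C\sqrt{\log P}$. Hence $|D_j|\ge C_0\sqrt T/2$, and by Lemma~\ref{lem:move}(a) the summand is $o(1)D_j^2$.

\emph{The rest of $S$.} Lemma~\ref{lem:move}(d) gives $\phi_j^2\le6\omega$. These summands total at most $\sqrt{6s\omega}\,\|D\|=\sqrt{6/T}\,\|D\|$.

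Since $6\sqrt\delta=1/(8K)$, the first two groups total at most $\|XD\|^2/2$ by \eqref{eq:sparse}. The last term of \eqref{eq:normal} is at most $C\zeta\sqrt s\,\|XD\|$ in magnitude, by Lemma~\ref{lem:level}. Therefore
\[
\tfrac12\|XD\|^2\le\sqrt{6/T}\,\|D\|+C\sqrt{sT/\rho}\,\|XD\| .
\]
With \eqref{eq:sparse}, this gives $\|D\|^2\le C(sT/\rho+1/T)$, which is part 2.

This bound is $o(1)T$, whereas any member of the first two groups has $D_j^2>T/4$. Both groups are therefore empty. Also $|\hat\eta_j-\beta_j^*|<|\beta_j^*|$ on $S$. This proves part 1.

Finally, let $\theta=1/2$. On our event, $\|\beta^\circ-\beta^{\rm ls}\|^2\le Cs\log P/\rho^2\le CsT/\rho$, which gives the first claim of part 3. We have $\Lambda=2/(1+2/\rho)$ and $\Lambda\le v_j\le2$, so $b_j=4+O(1/\rho)$. Every $j\in S$ has $|\hat\eta_j|\ge2H$, so Lemma~\ref{lem:move}(d) gives $|\hat a_j-\sqrt{b_j}/\hat a_j|\le C\sqrt\omega$. Hence $\hat a_j^2=2+O(\sqrt\omega+1/\rho)$, and $|2/\hat a_j^2-1|\le C/\sqrt T$.
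\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}\small
\item Beck, A. and Y. C. Eldar (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM Journal on Optimization} 23, 1480--1509.
\item Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\item Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.
\item Cai, D., C. Modi, L. Pillaud-Vivien, C. Margossian, R. Gower, D. Blei, and L. Saul (2024). Batch and match: black-box variational inference with a score-based divergence. \emph{International Conference on Machine Learning}.
\item Castillo, I., J. Schmidt-Hieber, and A. van der Vaart (2015). Bayesian linear regression with sparse priors. \emph{Annals of Statistics} 43, 1986--2018.
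\item Chen, A., D. J. Nott, and L. S. L. Tan (2025). Weighted Fisher divergence for high-dimensional Gaussian variational inference. arXiv:2503.04246.
\item Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association} 96, 1348--1360.
\item Fan, J., L. Xue, and H. Zou (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Annals of Statistics} 42, 819--849.
\item Hazimeh, H. and R. Mazumder (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. \emph{Operations Research} 68, 1517--1537.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research} 6, 695--709.
\item Li, H., Y. Golub, and X. Lu (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.
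\item Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics} 40, 1637--1664.
\item Park, T. and G. Casella (2008). The Bayesian Lasso. \emph{Journal of the American Statistical Association} 103, 681--686.
\item P\"otscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. \emph{Sankhy\=a A} 71, 1--18.
\item Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory} 57, 6976--6994.
\item Ray, K. and B. Szab\'o (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{Journal of the American Statistical Association} 117, 1270--1281.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society B} 58, 267--288.
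\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Transactions on Information Theory} 55, 5728--5741.
\item Wolinski, P., G. Charpiat, and Y. Ollivier (2020). An equivalence between Bayesian priors and penalties in variational inference. arXiv:2002.00178.
\item Wycoff, N., A. Arab, K. M. Donato, and L. O. Singh (2022). Sparse Bayesian Lasso via a variable-coefficient $\ell_1$ penalty. arXiv:2211.05089.
\item Wycoff, N., L. O. Singh, A. Arab, and K. M. Donato (2024). Proximal iteration for nonlinear adaptive Lasso. arXiv:2412.05726.
\item Yang, Y., R. Martin, and H. Bondell (2019). Variational approximations using Fisher divergence. arXiv:1905.05284.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Annals of Statistics} 38, 894--942.
\item Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statistical Science} 27, 576--593.
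\end{list}

\end{document}
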